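# Secant trust-region methods from random initial data: avoidance of nondegenerate saddles and convergence of the model Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order theory of trust-region methods needs a model Hessian that is accurate in every direction. A secant update measures curvature only along the steps, and its matrices can converge to a wrong limit. We show that, at nondegenerate critical points, this failure has probability zero.

The objective has a locally Lipschitz Hessian that is not constant on any set of positive measure, as is the case for every non-quadratic analytic function. The subproblem is solved exactly and the matrix is updated at every trial step. The initial point, matrix and radius have a joint density, and later radii are drawn at random from the intervals of a classical rule. We treat the Powell-symmetric-Broyden (PSB) update, and the symmetric rank-one (SR1) update with PSB substituted when its denominator test fails. With probability one, if the iterates converge to a point with nonsingular Hessian, then that point is a strict local minimiser, the convergence is superlinear, and *the model Hessians converge to the true Hessian*. Neither linear independence of the steps nor boundedness of the matrices is assumed.

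The same holds for BFGS on runs whose matrices and inverses stay bounded, provided very successful iterations do not shrink the radius. On strongly convex objectives in our class, the matrices of ordinary backtracking BFGS converge to the Hessian from almost every initial point and matrix. Finally, the radius rule matters: with a gradient-scaled radius capped below its inactivity threshold, the Hessian can be missed from an open set of initial data.

Unconstrained optimisation · Trust-region methods · Quasi-Newton methods · Radius update rules · Saddle points · Convergence of Hessian approximations

## 1 Introduction

A trust-region method for $\min_{x\in\mathbb R^p}f(x)$ leaves a saddle point by following negative curvature of its model. With exact second derivatives this gives convergence to second-order critical points [7, 18]. When only gradients are available, the model Hessian $H_k$ is usually built by a secant update, and the model need not have the curvature of $f$. This paper concerns what can still be guaranteed in that case.

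**The second-order problem for secant models.** Rieussec and Bastin [22] compare radius rules through their second-order and local behaviour. Their criticality measure involves the leftmost eigenvalue of $H_k$. The usual way to turn it into information about $f$ is to assume
$$\|H_k-\nabla^2f(x_k)\|\to0. \tag{1.1}$$
They regard (1.1) as a strong hypothesis, and base their local theory on the Dennis–Moré condition [8], which asks for accuracy along the steps only. They also observe that a model with curvature of the wrong sign can lead the iterates to a saddle [22, §4.6].

The gap between the two hypotheses is real. Secant methods can converge superlinearly while (1.1) fails [8, 9], and the Dennis–Moré condition does not prevent convergence to a saddle with every $H_k$ positive definite. We ask whether this happens for a set of initial data of positive measure, and how the answer depends on the radius rule.

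**Contributions and outline.** Section 2 states the method and the hypotheses, including exact subproblem solutions and random initial data and radii.

Section 3 contains the main argument. Suppose two neighbouring runs take full steps towards a nondegenerate critical point $x^*$, with matrices close to some $H\succ0$ different from $\nabla^2f(x^*)$. Their difference is propagated essentially by $I-H^{-1}\nabla^2f(x^*)$, so in suitable directions it decays at best linearly. The two runs therefore cannot both converge superlinearly. This confines superlinear runs with a wrong matrix to a null set (Theorem 3.2).

Section 4 shows that the pair $(x_k,H_k)$ has a density at every iteration, and so misses that null set. Section 5 shows that the trust-region constraint becomes inactive at a nondegenerate limit, whatever the signature of its Hessian.

Section 6 combines these facts. For PSB, and for SR1 safeguarded by PSB, a nondegenerate limit is almost surely a minimiser at which (1.1) holds (Theorem 6.1). If $f$ has bounded sublevel sets and nondegenerate critical points with distinct values, the method converges to such a minimiser almost surely (Corollary 6.2). BFGS is treated in a trust region under two-sided bounds on its matrices (Theorem 6.3), and with backtracking on strongly convex functions under no hypothesis on the run (Corollary 6.4). Section 7 shows that the hypotheses on the radius rule, the initial matrix and the objective cannot simply be dropped.

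**What is new here.** To our knowledge, these are the first almost-sure saddle avoidance theorems for classical secant trust-region methods, and the first proof that the matrices of these updates converge to the Hessian for almost all initial data. The main new tools are Theorem 3.2 and Lemma 4.1. Section 5 is preparatory: it adapts arguments of Powell [21], Steihaug [24] and [22, §7.2] to limits with an indefinite Hessian. All results are asymptotic, and none covers singular saddles.

**Relation to existing work.** Ge and Powell [14] proved that the BFGS and DFP matrices converge near a nondegenerate minimiser, to a limit that need not be the Hessian. Known results identifying the limit force or assume exploration of all directions. Powell's original PSB method [20] inserts special iterations for this purpose. Conn, Gould and Toint [6] assume uniformly linearly independent SR1 steps, a property that often fails in the experiments of [16]. Greedy and randomised updates [15, 23] probe the Hessian along directions other than the step. Without such devices, Byrd, Khalfan and Schnabel [3] prove multistep superlinear convergence of an SR1 trust-region method, taking as a hypothesis that the limit is a nondegenerate minimiser.

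Our overall plan comes from the saddle avoidance theory of gradient methods [17, 19]: show that a local exceptional set is null, then pull it back through the iteration. That theory uses stable manifold theorems for smooth maps. They do not apply here, because a secant update depends on $s_k/\|s_k\|$ and is not even continuous at its limit points. For trust regions, Dragomir, Jiang, Sun and Boumal [10] escape saddles by randomising the subproblem solver and using Hessian–vector products.

## 2 Background and standing assumptions

We write $\mathbb S^p$ for the symmetric matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1(F)\ge\dots\ge\sigma_p(F)$ for singular values. A *null* set has Lebesgue measure zero. A critical point is *nondegenerate* if its Hessian is nonsingular.

**Assumption f.LH** (smoothness). The function $f$ is $C^2$ and $\nabla^2f$ is locally Lipschitz.

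**Assumption f.Nq** (nowhere quadratic). For every $B\in\mathbb S^p$, the set $\{x:\nabla^2f(x)=B\}$ is null.

Both hold for every real-analytic function that is not a polynomial of degree at most two.

### 2.1 The trust-region iteration

Fix $0<\eta\le\eta_2<1$ and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$. The method stops if $g_k=0$. Otherwise $s_k$ is a global minimiser of $g_k^\top s+\frac12s^\top H_ks$ on $\|s\|\le\Delta_k$. By [7, 18] there is $\lambda_k\ge0$ with
$$(H_k+\lambda_kI)s_k=-g_k,\qquad H_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0, \tag{2.1}$$
and the predicted reduction satisfies
$$\mathrm{pred}_k=\tfrac12s_k^\top(H_k+\lambda_kI)s_k+\tfrac12\lambda_k\|s_k\|^2\ \ge\ \tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}. \tag{2.2}$$
Put $\mathrm{ared}_k=f_k-f(x_k+s_k)$ and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$. If $\rho_k\ge\eta$ the step is accepted and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The set of accepted iterations is $\mathcal S$, and an iteration with $\rho_k\ge\eta_2$ is *very successful*.

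### 2.2 The secant updates

The matrix is updated at accepted and rejected steps alike. With $y_k=\nabla f(x_k+s_k)-g_k$, define
$$u_k=\frac{s_k}{\|s_k\|},\qquad v_k=\frac{y_k}{\|s_k\|},\qquad r_k=v_k-H_ku_k,\qquad A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt .$$
Then $v_k=A_ku_k$ and $r_k=(A_k-H_k)u_k$, and the Dennis–Moré condition reads $r_k\to0$. Dropping indices, the three formulas are
$$\begin{aligned}
\text{PSB:}\quad&H_+=H+ru^\top+ur^\top-(r^\top u)\,uu^\top,\\
\text{SR1:}\quad&H_+=H+rr^\top/(r^\top u),\\
\text{BFGS:}\quad&H_+=H-Huu^\top H/(u^\top Hu)+vv^\top/(v^\top u).
\end{aligned} \tag{2.3}$$
Each satisfies $H_+s=y$. We fix $\theta\in(0,1]$ for the usual SR1 test
$$|r_k^\top u_k|\ge\theta\|r_k\|>0. \tag{2.4}$$

**Update U-SR1/PSB.** Each iteration applies PSB or SR1, the latter only if (2.4) holds. The choice is otherwise arbitrary, provided it is measurable.

This includes pure PSB, and SR1 with PSB as its fallback.

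**Update U-BFGS.** Here $H_0\succ0$. BFGS is applied if $s_k^\top y_k>0$. Otherwise the update is skipped and $H_{k+1}=H_k$.

### 2.3 Conditions on the radius

Following [22], we impose conditions on $\{\Delta_k\}$ instead of fixing a rule. Let $0<\gamma_1<\gamma_2<1<\gamma_3$.

**Condition C.Len** (radius and step length). For every $k$:

- (a) $\gamma_1\|s_k\|\le\Delta_{k+1}\le\max\{\Delta_k,\gamma_3\|s_k\|\}$;
- (b) $\Delta_{k+1}\le\gamma_2\Delta_k$ if $\rho_k<\eta$;
- (c) $\Delta_{k+1}\ge\|s_k\|$ if $\rho_k\ge\eta_2$.

**Condition C.Mon** (used for BFGS only). If $\rho_k\ge\eta_2$, then $\Delta_{k+1}\ge\Delta_k$.

**Condition C.Den** (densities). The triple $(x_0,H_0,\Delta_0)$ has a density on $\mathbb R^p\times\mathbb S^p\times(0,\infty)$. Given the history up to $(x_{k+1},H_{k+1})$, the rule either draws $\Delta_{k+1}$ from a law with a density or sets $\Delta_{k+1}=\Delta_k$. The second option is allowed only if $\|s_k\|<\Delta_k$.

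The step-driven rule R-step of [22] satisfies C.Len and C.Den under uniform selection. It draws $\Delta_{k+1}/\|s_k\|$ from $[\gamma_1,\gamma_2]$, $[\gamma_2,1]$ or $[1,\gamma_3]$ according as $\rho_k<\eta$, $\eta\le\rho_k<\eta_2$ or $\rho_k\ge\eta_2$.

The fixed-factor rule R-delta draws $\Delta_{k+1}/\Delta_k$ from the same intervals. We add the customary proviso that a very successful interior step leaves the radius unchanged, and the rule then satisfies all three conditions.

The densities may be arbitrarily concentrated. For example, $H_0$ may be any small absolutely continuous perturbation of the identity.

## 3 Superlinear convergence with a wrong matrix is exceptional

This section involves no trust region and needs only $f\in C^2$.

**Definition 3.1.** Let $x^*$ be a nondegenerate critical point and $A=\nabla^2f(x^*)$. A sequence $\{(x_k,H_k)\}$ is a *regular tail* at $x^*$ if:

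1. for every $k$ we have $H_k\succ0$, $g_k\neq0$, $s_k=-H_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$, and $H_{k+1}$ is given by one of the formulas (2.3), with SR1 used only under (2.4) and BFGS only if $s_k^\top y_k>0$;
2. $x_k\to x^*$, the sequence $\{H_k\}$ is bounded, and $r_k\to0$;
3. all accumulation points of $\{H_k-A\}$ have the same rank.

**Theorem 3.2** (the exceptional set). *There is a Borel null set $\mathcal N\subset\mathbb R^p\times\mathbb S^p$, depending only on $f$ and $\theta$, with the following property. In every regular tail, $x_k\to x^*$ Q-superlinearly, and either $H_k\to\nabla^2f(x^*)$ or $(x_k,H_k)\in\mathcal N$ for all large $k$.*

*Proof.* Write $\sigma=\sigma_p(A)>0$ and $E_k=H_k-A$.

*Step 1: estimates along a regular tail.* Take an integer $\beta\ge\max\{\|A\|+1,\sup_k\|H_k\|\}$. Since $H_ku_k=A_ku_k-r_k$, we have $\|H_ku_k\|\ge\sigma/2$ for large $k$, that is, $\|s_k\|\le2\|g_k\|/\sigma$. Also $g_{k+1}=\|s_k\|r_k$. Hence $\|s_{k+1}\|/\|s_k\|$ and $\|g_{k+1}\|/\|g_k\|$ tend to zero. As $A$ is nonsingular, the convergence is Q-superlinear.

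From $0\prec H_k\preceq\beta I$ we get $u_k^\top H_ku_k\ge\|H_ku_k\|^2/\beta\ge\sigma^2/(4\beta)$. So for large $k$ the triple $(H_k,u_k,v_k)$ lies in the compact set
$$\mathcal D=\Big\{(H,u,v):\ \|H\|\le\beta,\ \|u\|=1,\ \|v\|\le\beta,\ \min\{u^\top Hu,\,v^\top u\}\ge\frac{\sigma^2}{8\beta}\Big\}.$$
PSB and BFGS are smooth near $\mathcal D$, hence Lipschitz on it.

For SR1 we take as domain the part of $\mathcal D$ where $|r^\top u|\ge\theta\|r\|$, setting $H_+=H$ at $r=0$. Its correction is $\|r\|\,\phi(r/\|r\|,u)$, where $\phi(e,u)=ee^\top/(e^\top u)$ is bounded and Lipschitz on the compact set of unit pairs with $|e^\top u|\ge\theta$. The inequality
$$\|z'\|\,\Big\|\frac{z'}{\|z'\|}-\frac z{\|z\|}\Big\|\le2\|z'-z\| \tag{3.1}$$
then shows that SR1 is Lipschitz on its domain.

Let $\Lambda$ be a common Lipschitz constant for the norm $\|H\|+\|u\|+\|v\|$. Each formula returns $H$ when $v=Hu$, so $\|H_{k+1}-H_k\|\le\Lambda\|r_k\|\to0$.

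Suppose now that $H_k\not\to A$. The accumulation points of $\{E_k\}$ form a compact set of constant positive rank. So there is $\nu\in\{1,\frac12,\frac13,\dots\}$ such that, for every $\varepsilon>0$ and all large $k$,
$$\|E_k\|\ge\nu,\quad\text{and every eigenvalue of }E_k\text{ has modulus}\ \ge\nu\ \text{or}\ \le\varepsilon. \tag{3.2}$$

*Step 2: definition of $\mathcal N$.* Fix $(x^*,\beta,\nu)$ and put
$$c=\frac{\nu\sigma^2}{32\beta^2}\le\min\{\nu,\sigma/4\},\qquad a=\frac c{2\beta}\le1 .$$
Choose $\varepsilon\in(0,1)$ so small that
$$2\sqrt\varepsilon\le\frac c2,\qquad12\beta\Lambda\sqrt\varepsilon\le a,\qquad\frac{3\sqrt\varepsilon}a\le\frac{\sigma^2}{8\beta},\qquad3\varepsilon<a .$$
Choose $\varrho\in(0,1]$ such that $\|\nabla^2f(x)-A\|\le\varepsilon$ whenever $\|x-x^*\|\le\varrho$.

For a word $\mathbf w\in\{\mathrm{PSB},\mathrm{SR1},\mathrm{BFGS}\}^n$, run the full-step iteration from $(x_0,H_0)$ with the formulas of $\mathbf w$. Let $N_{\mathbf w}$ be the Borel set of pairs $(x_0,H_0)$ for which the following hold.

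- For $k\le n$: $0\prec H_k\preceq\beta I$, $g_k\ne0$, $\|x_k-x^*\|\le\varrho\varepsilon^k$, and (3.2) holds.
- For $k<n$: $(H_k,u_k,v_k)$ lies in the domain of the formula used, $\|s_{k+1}\|\le\varepsilon\|s_k\|$, and $\|H_{k+1}-H_k\|\le\varepsilon$.

Set $N=\bigcap_n\bigcup_{|\mathbf w|=n}N_{\mathbf w}$, and let $\mathcal N$ be the union of these sets over $(x^*,\beta,\nu)$. The union is countable, because nondegenerate critical points are isolated. By Step 1, a regular tail with $H_k\not\to A$ has $(x_k,H_k)\in\mathcal N$ for all large $k$. It remains to show that each $N$ is null.

*Step 3: two runs with the same word.* Let $(x_0,H_0)$ and $(x_0',H_0)$ lie in $N_{\mathbf w}$, with $|\mathbf w|=n$. Suppose that $x_0'-x_0$ is an eigenvector of $E_0$ whose eigenvalue has modulus at least $\nu$. Primes denote the second run. Put
$$d_k=x_k'-x_k,\qquad b_k=\|H_k'-H_k\|\,\|s_k'\|.$$
Subtracting the two step equations gives
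$$H_kd_{k+1}=H_kd_k-(g_k'-g_k)-(H_k'-H_k)s_k'.$$
Since $\|g_k'-g_k-Ad_k\|\le\varepsilon\|d_k\|$,
$$\|H_kd_{k+1}-E_kd_k\|\le\varepsilon\|d_k\|+b_k. \tag{3.3}$$

Let $D_k=\|d_k\|+\|d_{k+1}\|$. Then $\|s_k'-s_k\|\le D_k$ and $\|y_k'-y_k\|\le\beta D_k$. By (3.1), $\|s_k'\|\|u_k'-u_k\|\le2D_k$. Moreover
$$\|s_k'\|\,\|v_k'-v_k\|\le\|y_k'-y_k\|+\|v_k\|\,\|s_k'-s_k\|\le2\beta D_k.$$
Both runs use the same formula, and $\|s_{k+1}'\|\le\varepsilon\|s_k'\|$. Therefore
$$b_{k+1}\le4\beta\Lambda\varepsilon\,(b_k+D_k). \tag{3.4}$$

We prove by induction that, for $k\le n$,
$$\|E_kd_k\|\ge c\|d_k\|\qquad\text{and}\qquad b_k\le\sqrt\varepsilon\,\|d_k\|. \tag{3.5}$$
This holds at $k=0$. Assume it at some $k<n$. Then (3.3) gives $\|H_kd_{k+1}\|\ge(c-2\sqrt\varepsilon)\|d_k\|$, so
$$\|d_{k+1}\|\ge a\|d_k\|. \tag{3.6}$$
By (3.4), $b_{k+1}\le(12\beta\Lambda\varepsilon/a)\|d_{k+1}\|\le\sqrt\varepsilon\|d_{k+1}\|$.

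For the other inequality, write $d=d_{k+1}$ and let $\Pi$ be the spectral projector of $E_k$ for the eigenvalues of modulus at least $\nu$. By (3.2), (3.3) and (3.6),
$$\|\Pi d\|\le\frac{\|E_kd\|}\nu,\qquad\|(I-\Pi)H_kd\|\le\frac{3\sqrt\varepsilon}a\|d\|.$$
Suppose $\|E_kd\|<2c\|d\|$. Then $\|H_kd\|\ge\frac\sigma2\|d\|$, and
$$\frac{\sigma^2}{4\beta}\|d\|^2\le d^\top H_kd=(\Pi d)^\top H_kd+d^\top(I-\Pi)H_kd\le\Big(\frac{\sigma^2}{16\beta}+\frac{\sigma^2}{8\beta}\Big)\|d\|^2,$$
which is impossible. Hence $\|E_{k+1}d\|\ge(2c-\varepsilon)\|d\|\ge c\|d\|$, completing the induction.

*Step 4: counting words.* By (3.6), $a^n\|d_0\|\le\|d_n\|\le2\varepsilon^n$. Fix $H_0$ and a line parallel to an eigenvector of $E_0$ for an eigenvalue of largest modulus. The points $x_0$ of this line with $(x_0,H_0)\in N$ are covered by $3^n$ sets of diameter at most $2(\varepsilon/a)^n$. Since $3\varepsilon<a$ and $n$ is arbitrary, they form a set of length zero. Fubini's theorem shows first that the section of $N$ at each $H_0$ is null, and then that $N$ is null. ∎

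*Remark 1.* The update is very sensitive to the iterate, its derivative being of order $1/\|s_k\|$. However, the perturbed matrix acts only on the next step, which is much shorter than $s_k$. This is the source of the factor $\varepsilon$ in (3.4).

## 4 Propagation of densities

A null set is harmless only if the iteration cannot collapse onto it. The secant equation places $p$ constraints on $H_{k+1}$, so this needs proof.

Say that a map has *property* $(N^{-1})$ if the preimage of every null set is null. We use three standard facts:

- A $C^1$ map between manifolds of equal dimension sends null sets to null sets.
- Such a map has property $(N^{-1})$ if its differential is invertible almost everywhere.
- The derivative of a $C^1$ map vanishes almost everywhere on its zero set.

By the third fact, f.Nq implies that
$$\{x:\nabla f(x)=b+Bx\}\ \text{ is null for all }b\in\mathbb R^p,\ B\in\mathbb S^p. \tag{4.1}$$

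**Lemma 4.1.** *Let $f\in C^2$ satisfy f.Nq. Fix $\lambda\ge0$, $\alpha>0$, $t\in\{0,1\}$, and either one of the formulas (2.3) or the formula $H_+=H$. Consider*
$$\Psi(x,H)=(x+ts,\,H_+),\qquad s=-\alpha(H+\lambda I)^{-1}\nabla f(x),$$
*on the open set where $H+\lambda I$ is invertible, $\nabla f(x)\neq0$ and the denominators of the formula are nonzero. Then $\Psi$ has property $(N^{-1})$.*

*Proof.* Suppose first that $H_+=H$. For $t=0$ the map is the identity. For $t=1$ its Jacobian determinant is $\det(H+\lambda I-\alpha\nabla^2f(x))/\det(H+\lambda I)$, which is nonzero almost everywhere.

For a secant formula, introduce
$$\mathcal M=\{(x,x',G)\in\mathbb R^p\times\mathbb R^p\times\mathbb S^p:\ x\ne x',\ G(x'-x)=\nabla f(x')-\nabla f(x)\}.$$
This is a $C^1$ bundle of affine spaces of dimension $p(p-1)/2$ over $\{x\neq x'\}$. Its dimension is $p+p(p+1)/2$, that of $\mathbb R^p\times\mathbb S^p$. The map $\Psi$ is $\iota(x,H)=(x,x+s,H_+)\in\mathcal M$ followed by the projection that forgets one of the two points. We check the two factors separately.

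*The map $\iota$.* In each formula, $H_+-H$ is a smooth function of $(s,y,Hs)$. These three vectors are $C^1$ functions of $(x,x')$, because $Hs=-\alpha\nabla f(x)-\lambda s$. So $\iota$ has a $C^1$ left inverse defined on an open subset of $\mathcal M$. That inverse sends null sets to null sets, which gives $(N^{-1})$ for $\iota$.

*The projection.* Since $\mathcal M$ is symmetric in $x$ and $x'$, it suffices to treat $(x,x',G)\mapsto(x,G)$. The kernel of its differential consists of the vectors $(0,\xi,0)$ with $(G-\nabla^2f(x'))\xi=0$. We must show that $F=G-\nabla^2f(x')$ is nonsingular almost everywhere on $\mathcal M$.

Put $s=x'-x$ and $z=\nabla f(x')-\nabla f(x)-\nabla^2f(x')s$. By (4.1), applied for each fixed $x'$, we have $z\ne0$ for almost every $(x,x')$. On the corresponding fibre, $F$ ranges over all symmetric matrices with $Fs=z$. Writing $P_V$ for the orthogonal projector onto $V$, one such matrix is
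$$\frac{zz^\top}{s^\top z}+P_{s^\perp}\quad\text{if }s^\top z\ne0,\qquad\qquad\frac{zs^\top+sz^\top}{\|s\|^2}+P_{\{s,z\}^\perp}\quad\text{if }s^\top z=0,$$
and it is nonsingular in both cases. So $\det F$ is a nonzero polynomial on the fibre, and Fubini's theorem concludes. ∎

**Proposition 4.2.** *Assume f.LH, f.Nq and C.Den, with either update of Section 2.2. Almost surely the method never stops, and $(x_k,H_k,\Delta_k)$ has a density for every $k$.*

*Proof.* Suppose the triple has a density at iteration $k$. By (4.1), $g_k\ne0$ almost surely. For $g\neq0$, the determinant $\det[g,Hg,\dots,H^{p-1}g]$ is a nonzero polynomial in $H$. So almost surely $g_k$ is orthogonal to no eigenvector of $H_k$, and (2.1) forces $H_k+\lambda_kI\succ0$. Thus
$$(x_{k+1},H_{k+1})=\Psi_{\lambda_k}(x_k,H_k)$$
for one of finitely many families $\{\Psi_\lambda\}$ from Lemma 4.1, with $\alpha=1$.

Fix a family and a Borel null set $Z$. The event that $\lambda_k=0$ and $\Psi_0(x_k,H_k)\in Z$ has probability zero, by the lemma. If $\lambda_k>0$, then $(x_k,H_k,\Delta_k)=\Theta(x_k,H_k,\lambda_k)$, where
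$$\Theta(x,H,\lambda)=\big(x,\ H,\ \|(H+\lambda I)^{-1}\nabla f(x)\|\big).$$
The set $Z'=\{(x,H,\lambda):\Psi_\lambda(x,H)\in Z\}$ is null by the lemma and Fubini's theorem. As $\Theta$ is $C^1$, the set $\Theta(Z')$ is null too, and this case also has probability zero. Hence $(x_{k+1},H_{k+1})$ has a density.

Finally, let $W$ be a Borel null set of triples. Its section at $(x_{k+1},H_{k+1})$ is almost surely null, so a freshly drawn radius misses it. If instead the radius is kept, then $\lambda_k=0$ and the new triple is $(\Psi_0(x_k,H_k),\Delta_k)$. This map of triples has property $(N^{-1})$ by Fubini's theorem, so $W$ is again missed almost surely. ∎

## 5 Inactivity of the constraint at a nondegenerate critical point

We now show that convergent runs end in a regular tail. The local theory of [21, 22] assumes a positive definite Hessian at the limit. We cannot assume this, since it is part of what we want to prove.

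This section is deterministic. It assumes f.LH and concerns one run with $g_k\ne0$ for all $k$. The positive constants $c$ and $C$ may depend on the run but not on $k$.

### 5.1 A potential for SR1 and PSB

The next lemma is a bounded deterioration estimate in the sense of [2]. Put $\omega=9/\theta^2$ and
$$\Phi(F)=\sum_{i=1}^p\omega^i\sigma_i(F).$$
The function $\Phi$ is Lipschitz and dominates $\|F\|$.

**Lemma 5.1.** *Let $F=H_k-A_k$, $F_+=H_{k+1}-A_k$ and $e=\|r_k\|$.*

1. *For PSB, $\sigma_i(F_+)\le\sigma_i(F)$ for all $i$, and the Frobenius norms satisfy $\|F_+\|_{\mathrm F}^2\le\|F\|_{\mathrm F}^2-e^2$.*
2. *For SR1 under (2.4), $\sigma_i(F_+)\le\sigma_i(F)+e/\theta$ for all $i$, and $\Phi(F_+)\le\Phi(F)-e$.*

*Proof.* Write $u=u_k$, so that $r_k=-Fu$. For PSB, $F_+=PFP$ with $P=I-uu^\top$, which gives (1).

For SR1, $F_+=S(F):=F-Fuu^\top F/(u^\top Fu)$. The correction has norm at most $e/\theta$, which gives the first claim of (2).

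Let $j\ge1$ be the number of singular values of $F$ exceeding $\theta e/2$, and set $\sigma_{p+1}=0$. For $i\ge j$, let $F'$ be the spectral truncation of $F$ to its $i$ eigenvalues of largest modulus. Then $\|F-F'\|=\sigma_{i+1}(F)\le\theta e/2$, and so $|u^\top F'u|\ge\theta e/2$. Also $\|F'u\|\le e$. Put
$$Q=I-\frac{uu^\top F}{u^\top Fu},\qquad Q'=I-\frac{uu^\top F'}{u^\top F'u},$$
so that $\|Q\|\le2/\theta$ and $\|Q'\|\le3/\theta$. Both $S(F)=Q^\top F$ and $S(F')=F'Q'$ are symmetric and annihilate $u$. Therefore
$$S(F)-S(F')=Q^\top(F-F')Q'.$$
The kernel of $S(F')$ contains $\ker F'$ and the vector $u\notin\ker F'$, so $S(F')$ has rank at most $i-1$. It follows that $\sigma_i(F_+)\le\omega\,\sigma_{i+1}(F)$ for $i\ge j$.

Using the first claim for $i<j$, together with $\omega-1\ge8/\theta^2$,
$$\Phi(F_+)-\Phi(F)\le\frac e\theta\sum_{i<j}\omega^i-\omega^j\sigma_j(F)\le\omega^je\Big(\frac\theta8-\frac\theta2\Big)\le-e.\qquad∎$$

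### 5.2 Summability of the steps

The following proof combines Powell's treatment of growing matrices [21] with a Łojasiewicz length argument [1]. Near a saddle, a long step may gain very little, so we count accepted steps in pairs.

**Proposition 5.2.** *Assume C.Len. Suppose that $\{x_k\}$ is bounded and has at most one critical accumulation point, which is nondegenerate. Suppose also that U-SR1/PSB is used or that $\{H_k\}$ is bounded. Then $\sum_k\|s_k\|<\infty$, the sequence $\{H_k\}$ is bounded, and $x_k$ converges to a nondegenerate critical point.*

*Proof.* *Step 1: growth of the matrices.* Accepted steps are bounded, so the radii are bounded by C.Len(a,b). All trial points therefore lie in a ball on which $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $L_H$-Lipschitz. The segments defining $A_k$ and $A_{k+1}$ share the point $x_{k+1}$, so
$$\|A_{k+1}-A_k\|\le L_H(\|s_k\|+\|s_{k+1}\|). \tag{5.1}$$

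Let $\ell_k=1+\sum_{j<k,\,j\in\mathcal S}\|s_j\|$. An accepted step raises the radius by at most $\gamma_3\|s_j\|$, and a rejected step lowers it by at least $(1-\gamma_2)\|s_j\|$. Hence $\sum_{j\le k}\|s_j\|\le C\ell_k$. Under U-SR1/PSB, Lemma 5.1 and (5.1) give $\Phi(H_k-A_k)\le C\ell_k$. Under either hypothesis, then, there is $C_0\geq1$ with
$$L+\|H_k\|\le M_k:=C_0\ell_k .$$

*Step 2: a lower bound on the step.* We claim that
$$\rho_k<\eta_2\ \text{ or }\ \|s_k\|<\Delta_k\qquad\Longrightarrow\qquad\|s_k\|\ge(1-\eta_2)\|g_k\|/M_k. \tag{5.2}$$
If the conclusion fails, then $H_ks_k\ne-g_k$, so the constraint is active. Moreover $\mathrm{pred}_k\ge\frac12\|g_k\|\|s_k\|$ and $|\mathrm{ared}_k-\mathrm{pred}_k|\le\frac12M_k\|s_k\|^2$, which give $\rho_k\ge\eta_2$. This proves the claim.

The set $\mathcal S$ is infinite. Otherwise $g_k$ and $M_k$ would be eventually constant while $\Delta_k\to0$, contradicting (5.2).

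*Step 3: decrease over two accepted steps.* Let $k<k'$ be consecutive elements of $\mathcal S$, and put $G_k=\max\{\|g_k\|,\|g_{k+1}\|\}$. For $k<j\le k'$ we have $g_j=g_{k+1}$ and $M_j=M_{k+1}$. By C.Len(a) and (5.2),
$$\Delta_{k'}\ge\gamma_1\|s_{k'-1}\|\ge\gamma_1\min\{\|s_k\|,\ (1-\eta_2)\|g_{k+1}\|/M_{k+1}\}.$$
Applying (2.2) at $k$ and at $k'$ yields
$$f_k-f_{k'+1}\ge c\,G_k\min\{\|s_k\|,\ G_k/M_{k+1}\}. \tag{5.3}$$

*Step 4: summation.* Let $f_\infty=\lim f_k$ and $\phi_k=\sqrt{f_k-f_\infty}>0$. If no accumulation point is critical, then $\|g_k\|$ is bounded away from zero. Otherwise let $x^*$ be the critical one. Then $f_\infty=f(x^*)$, and $\|x_k-x^*\|\le C\|g_k\|$ for large $k$, by nondegeneracy near $x^*$ and compactness away from it. In both cases, for large $k\in\mathcal S$,
$$\|s_k\|\le CG_k\qquad\text{and}\qquad\phi_k\le C\|g_k\|.$$
By (5.3),
$$\phi_k-\phi_{k'+1}\ge\frac{f_k-f_{k'+1}}{2\phi_k}\ge c\,\frac{\ell_{k+1}-\ell_k}{\ell_{k+1}}.$$
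The left-hand sides have a finite sum over $\mathcal S$, so $\sum_k(\ell_{k+1}-\ell_k)/\ell_{k+1}<\infty$. The partial sum from $m$ to $n-1$ is at least $1-\ell_m/\ell_n$. Hence $\{\ell_k\}$ is bounded, and by Step 1 the steps are summable and the matrices bounded.

If the limit of $\{x_k\}$ were not critical, (5.2) would make every late iteration very successful and active. By C.Len(c) the radius would then be nondecreasing, contradicting $s_k\to0$. ∎

### 5.3 Inactivity for SR1 and PSB

Let $x^*$ be the limit given by Proposition 5.2, with $A=\nabla^2f(x^*)$ and $\sigma=\sigma_p(A)$. Then $A_k\to A$, and Taylor's theorem gives
$$\mathrm{ared}_k-\mathrm{pred}_k=\tfrac12s_k^\top(H_k-A_k)s_k+o(\|s_k\|^2). \tag{5.4}$$

**Theorem 5.3.** *Under the hypotheses of Proposition 5.2 with U-SR1/PSB, we have $r_k\to0$, and all accumulation points of $\{H_k-A\}$ have the same rank. For all large $k$, $\rho_k\ge\eta_2$ and $\|s_k\|<\Delta_k$.*

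*Proof.* *Step 1: the matrices.* By (5.1), $\sum_k\|A_{k+1}-A_k\|<\infty$. Telescoping $\Phi$ in Lemma 5.1 shows that $\|r_k\|$ is summable over the SR1 iterations. Each sequence $\{\sigma_i(H_k-A_k)\}$ is therefore nonincreasing up to a summable error, and so converges. This proves the claim on the rank. The Frobenius norms also converge, so Lemma 5.1(1) gives $r_k\to0$ along the PSB iterations.

*Step 2: the ratio.* For large $k$ we have $\|H_ku_k\|\ge\sigma/2$. If $\lambda_k\ge\sigma/4$, then $\mathrm{pred}_k\ge\sigma\|s_k\|^2/8$. Otherwise $H_k+\lambda_kI$ is bounded and positive semidefinite, with $\|(H_k+\lambda_kI)u_k\|\ge\sigma/4$. In both cases (2.2) gives $\mathrm{pred}_k\ge c\|s_k\|^2$.

By (5.4), $\rho_k\to1$. Late steps are accepted, and
$$c\|s_k\|^2\le f_k-f_{k+1}\le f_k-f(x^*)\le C\|g_k\|^2 .$$
So $\|s_k\|\le\overline\kappa\|g_k\|$ for some $\overline\kappa$ and all large $k$.

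*Step 3: the constraint.* We now follow [24] and [22, §7.2]. If every late step were active, C.Len(c) would make the radius nondecreasing, contradicting $s_k\to0$. So there are infinitely many interior steps. After a late interior step, $\|g_{k+1}\|=\|r_k\|\|s_k\|$, and hence
$$\|s_{k+1}\|\le\overline\kappa\|r_k\|\|s_k\|<\|s_k\|\le\Delta_{k+1}.$$
The next step is interior too, and induction concludes. ∎

### 5.4 Inactivity for BFGS

The next lemma extends Fletcher's eigenvalue monotonicity [13] to indefinite Hessians. It does not depend on how the steps are computed.

**Lemma 5.4.** *Let U-BFGS be applied along nonzero steps with $x_{k+1}\in\{x_k,x_k+s_k\}$ and $\sum_k\|s_k\|<\infty$. Suppose that the Hessian $A$ at $\lim x_k$ is nonsingular, and that $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded. Then $r_k\to0$ along the iterations that are not skipped, and all accumulation points of $\{H_k-A\}$ have the same rank.*

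*Proof.* For large $k$ define
$$F_k=H_k^{1/2}A_k^{-1}H_k^{1/2}-I,\qquad F_k^+=H_{k+1}^{1/2}A_k^{-1}H_{k+1}^{1/2}-I.$$
By (5.1), $\sum_k\|F_{k+1}-F_k^+\|<\infty$. At a skipped iteration $F_k^+=F_k$. At any other iteration, put
$$z=\frac{H_k^{1/2}u_k}{\|H_k^{1/2}u_k\|},\qquad P=I-zz^\top,\qquad J=H_k^{1/2}P+\frac{v_kz^\top}{(v_k^\top u_k)^{1/2}}.$$
Then $JJ^\top=H_{k+1}$. Since $A_k^{-1}v_k=u_k$ and $PH_k^{1/2}u_k=0$,
$$J^\top A_k^{-1}J-I=PF_kP.$$
So $F_k^+$ is orthogonally similar to $PF_kP$. As in Step 1 of Theorem 5.3, the singular values of $F_k$ converge, and $F_kz\to0$ along the iterations that are not skipped. Both claims now follow from
$$F_k=H_k^{1/2}A_k^{-1}(H_k-A_k)H_k^{-1/2}.\qquad∎$$

**Theorem 5.5.** *Assume C.Len, C.Mon and U-BFGS. Suppose that $x_k\to x^*$ with $\nabla^2f(x^*)$ nonsingular, and that $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded. Then $x^*$ is critical, only finitely many updates are skipped, and the conclusions of Theorem 5.3 hold.*

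*Proof.* Proposition 5.2 and Lemma 5.4 apply, and $\mathrm{pred}_k\ge c\|s_k\|^2$. The quantity $u_k^\top(H_k-A_k)u_k$ is positive at skipped iterations and tends to zero along the others. By (5.4), every late iteration is very successful. Condition C.Mon then bounds the radius away from zero, so every late step is interior.

Suppose a late iteration $k$ is skipped. Write $H=H_k=H_{k+1}$ and $|s|_H^2=s^\top Hs$. Then $Hs_{k+1}=-g_{k+1}=(H-A_k)s_k$. Since $s_k^\top y_k\le0$, we get $s_k^\top Hs_{k+1}\ge|s_k|_H^2$, and therefore $|s_{k+1}|_H\ge|s_k|_H$. Consequently
$$c\|s_k\|\|s_{k+1}\|\le|s_{k+1}|_H^2=s_k^\top(H-A_k)s_{k+1}\le\big(\|r_{k+1}\|+\|A_{k+1}-A_k\|\big)\|s_k\|\|s_{k+1}\|.$$
For large $k$ this bounds $\|r_{k+1}\|$ away from zero. By Lemma 5.4, iteration $k+1$ is skipped as well. By induction all later iterations are skipped and $|s_k|_H$ is nondecreasing, which contradicts $s_k\to0$. So only finitely many updates are skipped, and $r_k\to0$. ∎

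## 6 Second-order convergence and recovery of the Hessian

**Theorem 6.1** (SR1 and PSB). *Assume f.LH, f.Nq, C.Len and C.Den, and run the method of Section 2.1 with U-SR1/PSB. With probability one the following holds. If $x_k$ converges to a point $x^*$ at which $\nabla^2f(x^*)$ is nonsingular, then:*

1. *$H_k\to\nabla^2f(x^*)$;*
2. *$\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$;*
3. *the constraint is eventually inactive and $x_k\to x^*$ Q-superlinearly.*

*In particular, the probability of converging to a nondegenerate saddle point or maximiser is zero.*

*Proof.* By Proposition 4.2, almost surely every $k$ satisfies $g_k\ne0$, $\det H_k\ne0$ and $(x_k,H_k)\notin\mathcal N$. Consider such a run, converging to $x^*$.

By Proposition 5.2 and Theorem 5.3, the point $x^*$ is critical and every late step is interior and accepted. At these steps (2.1) gives $H_k\succeq0$, hence $H_k\succ0$. The same two results supply the remaining requirements of Definition 3.1, so the run ends in a regular tail.

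This tail misses $\mathcal N$, so Theorem 3.2 gives (1) and the superlinear rate. Finally, $\nabla^2f(x^*)$ is nonsingular and is a limit of positive definite matrices, which gives (2). ∎

**Corollary 6.2** (global convergence). *In Theorem 6.1, suppose also that $f$ has bounded sublevel sets, and that its critical points are nondegenerate and have distinct values. Then, with probability one, $x_k$ converges Q-superlinearly to a strict local minimiser $x^*$ and $H_k\to\nabla^2f(x^*)$.*

*Proof.* The iterates are bounded and $f$ takes a single value on their accumulation points, so at most one of those points is critical. Proposition 5.2 gives convergence, and Theorem 6.1 applies. ∎

**Theorem 6.3** (BFGS). *Assume f.LH, f.Nq, C.Len, C.Mon and C.Den, and use U-BFGS. With probability one, conclusions (1)–(3) of Theorem 6.1 hold whenever $x_k\to x^*$ with $\nabla^2f(x^*)$ nonsingular and the sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.*

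*Proof.* Repeat the proof of Theorem 6.1 with Theorem 5.5 in place of Theorem 5.3. ∎

*Remark 2.* Bounded, uniformly positive definite models are those for which [7, §6.5] and [22, §4.6] allow a nondegenerate saddle to capture the iterates. Under the hypotheses of Theorem 6.3, that scenario has probability zero for BFGS.

The same tools apply to line-search BFGS. Here nothing is randomised apart from the initial data.

**Corollary 6.4** (backtracking BFGS). *Let $f$ be strongly convex and satisfy f.LH and f.Nq, with minimiser $x^*$. Run BFGS with $x_{k+1}=x_k-\alpha_kH_k^{-1}g_k$. Here $\alpha_k$ is the first of $1,\tau,\tau^2,\dots$, with $\tau\in(0,1)$, that satisfies the Armijo condition with a fixed constant in $(0,\frac12)$. Then $H_k\to\nabla^2f(x^*)$ for almost every $(x_0,H_0)$ with $H_0\succ0$.*

*Proof.* Each iteration applies one of countably many maps from Lemma 4.1, with $\lambda=0$, $t=1$ and $\alpha=\tau^j$. So for almost every initial pair, all $k$ satisfy $g_k\ne0$ and $(x_k,H_k)\notin\mathcal N$.

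Under these hypotheses, Byrd and Nocedal [4] prove that $x_k\to x^*$ R-linearly, that $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and that the Dennis–Moré condition holds. Consequently $\alpha_k=1$ for all large $k$ [4, 9]. By Lemma 5.4 the run ends in a regular tail, and Theorem 3.2 concludes. ∎

## 7 Necessity of the hypotheses

### 7.1 A small cap prevents recovery of the Hessian

The gradient-scaled rule R-grad of [12, 22] sets $\Delta_k=\mu_k\|g_k\|$ and does not decrease $\mu_k$ at very successful iterations. In the example of [22, §7.6], a cap $\mu_k\le\overline\mu$ below the reciprocal of the curvature keeps the constraint active. We show that such a cap can also prevent the model from learning the Hessian, however the radii are randomised.

**Proposition 7.1.** *Let $p\ge2$, and let $f$ satisfy f.LH with $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Let $0<\underline\mu\le\overline\mu<1$. There is a nonempty open set of pairs $(x_0,H_0)$ with the following property. In every run of U-SR1/PSB with $\underline\mu\|g_k\|\le\Delta_k\le\overline\mu\|g_k\|$, all iterations are very successful and active, $x_k\to0$, and $H_k$ converges to a matrix different from $I$.*

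*Proof.* Put $\underline\lambda=(1/\overline\mu-1)/2$ and $\delta=\min\{\underline\lambda/16,(1-\eta_2)/10\}$. Write $E_k=H_k-I$ and $h_k=\|A_k-I\|$. We work in a ball around $0$ on which $\|\nabla^2f-I\|\le\delta$, and argue for as long as $\|E_k\|\le2\delta$.

Since $\|g_k\|\ge\|s_k\|/\overline\mu$, equation (2.1) gives $\lambda_k\ge\underline\lambda$, so the constraint is active. Also $|1-\rho_k|\le3\delta/(1-2\delta)$, so the iteration is very successful. We have
$$g_{k+1}=\|s_k\|(r_k-\lambda_ku_k),\qquad\|r_k\|\le3\delta,\qquad\|g_k\|\ge(1+\lambda_k-2\delta)\|s_k\|.$$
Hence
$$\|g_{k+1}\|\le\|g_k\|-\tfrac12\|s_k\|\le(1-\underline\mu/2)\|g_k\|.$$
For small $x_0$ the run therefore stays in the ball, the gradient decays geometrically, and $\sum_kh_k\le C\|x_0\|$ with $C$ independent of the run.

The secant equation gives $\|E_{k+1}u_k\|\le h_k$. The matrix $H_{k+1}+\lambda_{k+1}I$ commutes with $E_{k+1}$ and has condition number at most $2$. Therefore
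$$\|r_{k+1}\|\le h_{k+1}+2\,\frac{\|E_{k+1}g_{k+1}\|}{\|g_{k+1}\|}\le h_{k+1}+2\,\frac{2\delta\|r_k\|+\lambda_kh_k}{\lambda_k/2}\le h_{k+1}+4h_k+\tfrac12\|r_k\|.$$
Likewise $\|r_0\|\le h_0+2\|E_0g_0\|/\|g_0\|$. Since $\|H_{k+1}-H_k\|\le3\|r_k\|/\theta$,
$$\sum_k\|H_{k+1}-H_k\|\le C\Big(\|x_0\|+\frac{\|E_0g_0\|}{\|g_0\|}\Big).$$

Take the open set of pairs with $x_0\neq0$ small, $\frac34\delta<\|E_0\|<\frac54\delta$, and this right-hand side below $\delta/4$. It is nonempty, since it contains $H_0=I+\delta ww^\top$ for a unit vector $w\perp g_0$. On this set the bound $\|E_k\|\le2\delta$ persists by induction, and $E_k$ converges to a matrix of norm at least $\delta/2$. ∎

### 7.2 The initial matrix and the objective

*Example 1* (a fixed initial matrix). Let $p\geq2$, $f(x)=\|x\|^2+\|x\|^4$ and $H_0=I$. For every $x_0\ne0$, all steps and gradient differences are parallel to $x_0$. So $H_k$ remains the identity on $x_0^\perp$, whereas $\nabla^2f(0)=2I$. A random starting point alone does not give recovery of the Hessian.

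*Example 2* (a quadratic piece). Let $p=1$ and let $f$ be smooth, with $f(x)=x^2/2$ for $|x|\ge1$, $f(0)=f'(0)=0$ and $f''(0)<0$. Use R-delta as in Section 2.3, with $x_0\in(4,5)$, $H_0\in(2,3)$ and $\Delta_0\in(10,11)$. The first step is interior and very successful, and gives $x_1\in(2,\frac{10}3)$ and $H_1=1$. The second step lands exactly on the local maximiser $0$, with $\rho_1=1$. So avoidance can fail on an open set when f.Nq is dropped.

## 8 Conclusion

Superlinear convergence of a single run does not require the model Hessians to converge to the true Hessian. For almost all runs of the methods studied here, the two nevertheless go together at nondegenerate limits. This excludes nondegenerate saddles, because interior steps come from convex models, and convex models cannot converge to a Hessian with a negative eigenvalue.

**The role of the radius.** The rule enters in two places. Its random selection keeps the law of $(x_k,H_k)$ absolutely continuous across boundary steps. Its structural conditions make the constraint inactive, and hence the convergence superlinear. Proposition 7.1 shows that a rule which keeps the constraint active can lose the Hessian as well as the rate.

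**Open questions.** The proofs do not cover singular saddles, inexact subproblem solutions, SR1 with skipping in place of the PSB fallback, or BFGS trust-region runs whose matrices degenerate. Example 1 leaves open whether saddles are avoided when only $x_0$ is random. We also give no bound on the escape time, which for gradient descent can be exponential despite almost sure avoidance [11]. Obtaining worst-case bounds comparable to those for accurate Hessians [5] would require quantitative forms of Theorem 3.2 and Lemma 4.1.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[2] C. G. Broyden, J. E. Dennis and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.

[3] R. H. Byrd, H. F. Khalfan and R. B. Schnabel. Analysis of a symmetric rank-one trust region method. *SIAM J. Optim.* 6, 1996.

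[4] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *J. Complexity* 28, 2012.

[6] A. R. Conn, N. I. M. Gould and Ph. L. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.* 50, 1991.

[7] A. R. Conn, N. I. M. Gould and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[8] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* 28, 1974.

[9] J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Rev.* 19, 1977.

[10] R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

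[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.

[12] J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero. *Proc. 5th International Conference on Optimization: Techniques and Applications*, 2001.

[13] R. Fletcher. A new approach to variable metric algorithms. *Comput. J.* 13, 1970.

[14] R.-P. Ge and M. J. D. Powell. The convergence of variable metric matrices in unconstrained optimization. *Math. Program.* 27, 1983.

[15] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[16] H. F. Khalfan, R. H. Byrd and R. B. Schnabel. A theoretical and experimental study of the symmetric rank-one update. *SIAM J. Optim.* 3, 1993.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

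[18] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4, 1983.

[19] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[20] M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, Academic Press, 1970.

[21] M. J. D. Powell. Convergence properties of a class of minimization algorithms. In *Nonlinear Programming 2*, Academic Press, 1975.

[22] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.

[23] A. Rodomanov and Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31, 2021.

[24] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.* 20, 1983.
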